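# Efficiently learning one-clock timed automata with distinct guards from randomly timed data

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a *one-clock deterministic timed automaton* (1-DTA) can be PAC-learned in polynomial time from randomly timed data, provided that its guard constants lie an inverse polynomial apart. The transitions and resets are arbitrary and hidden, every string carries a single label, and the learner never chooses a time value. The delays may follow any known log-concave distributions. Random examples suffice when the data concentrate on polynomially many event sequences. For an arbitrary distribution of event sequences, it suffices that the learner may choose sequences, which are then timed at random. A small random perturbation of its guards makes *every* 1-DTA learnable in this sense.

The problem becomes cryptographically hard if states may share a guard constant, or if the event sequences are unrestricted and cannot be chosen. It also becomes hard with a second clock, even after perturbation. For generic guards, the border of efficient learning from random timings therefore lies between one clock and two.

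**Keywords** Timed automata · Real-time automata · PAC learning · Smoothed analysis

## 1 Introduction

We give a polynomial-time method for learning the behavior of a real-time system from labeled observations whose timing is random. An observation is a sequence of events with delays, and its label says whether the system accepts it. Random timing is the normal situation for an observer. Even a tester who decides which events to send often cannot decide when they arrive.

Verwer et al. (2012) study this problem for *deterministic real-time automata* (DRTAs), whose guards constrain the delay between consecutive events. They prove that finding the guards for a given structure is NP-complete. They also prove that their algorithm RTI, with a fixed order of operations, returns the target once the data contain a certain polynomial-size characteristic set. Such a set is tailored to the target, and a random sample need not contain it. For random data their evidence is experimental. They leave open how well one can do when the clock resets must be found as well, and they expect every algorithm to do poorly with two clocks.

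A guarantee for random data seems at first to be out of reach. A DRTA can read a short delay as 0 and a long delay as 1. With a single event symbol it can thus simulate any *deterministic finite automaton* (DFA) on random bits, and learning DFAs from random bits is cryptographically hard (Daniely and Vardi 2021).

This simulation needs different states to use *the same* guard constant. We show that such coincidences are the only obstacle that time creates. When the constants differ, moving a delay across one of them changes the behavior of exactly one state, and the effect can be measured in random data. Two difficulties remain. The measurements at one position rely on what was learned about later positions, so errors could multiply along the string. Moreover, the resets are hidden, so the learner does not know which delays make up the clock value. We solve the first difficulty with orthogonal projections. We solve the second by showing that it is enough to cross two guard constants at a time.

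Our results are the following:

- With shared guard constants, or with two clocks and distinct constants, learning from random timings is *hard*, even with one event symbol (Theorem 1, Sect. 3).
- With one clock and distinct constants, it is *possible* from random examples alone, in time polynomial in the size of the automaton, the string length, and the number of event sequences (Theorem 2, Sect. 4).
- If the learner may choose the events, but still not the delays, the dependence on the number of event sequences disappears (Theorem 3, Sect. 5).

Section 2 defines the model. Sections 6 and 7 discuss related work and the limits of the results.

## 2 Timed automata and randomly timed data

A *timed string* is a sequence $(a_1,\tau_1)\cdots(a_L,\tau_L)$ of symbols with real delays $\tau_j\ge0$. Its *event sequence* is $a_1\cdots a_L$.

**Definition 1** (DTA) A *deterministic timed automaton* has finite sets of states, symbols and clocks, a start state, and a set of accepting states. For every state $q$ and symbol $a$, it has finitely many comparisons of the form "clock $x$ is at most $\vartheta$". We call these *boundaries*, and we call $q$ their *owner*. A rule maps each combination of outcomes of these comparisons to a transition, i.e., to a target state and a set of clocks to reset.

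All clocks start at 0. On reading $(a,\tau)$, the automaton adds $\tau$ to every clock, makes its comparisons, and fires the selected transition. We write $A(w)\in\{0,1\}$ for the verdict of $A$ on $w$. In a 1-DTA, the boundaries of $(q,a)$ cut the time axis into the usual interval guards, and the common endpoint of two adjacent guards is one boundary. A DRTA is a 1-DTA that resets on every transition. Our delays have densities, so it does not matter whether comparisons are strict.

**Definition 2** (Separation) A DTA is *$\gamma$-separated* if the constants of any two boundaries for the same symbol differ by at least $\gamma$. A *$\lambda$-perturbation* adds an independent uniform number from $[0,\lambda]$ to the constant of every boundary.

**Proposition 1** *A $\lambda$-perturbation of a DTA with $m$ boundaries is $(\delta\lambda/m^2)$-separated with probability at least $1-\delta$.*

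*Proof* Each of at most $m^2/2$ pairs ends up closer than $\gamma$ with probability at most $2\gamma/\lambda$. □

*Example 1* Take a DRTA with one symbol and two states, *even* and *odd*, that changes state when the delay is at most $1/2$. Let the delays be uniform on $[0,1]$. The final state is a parity, and it is independent of every proper subset of the delays. Now move the boundary of *odd* to $1/2+\gamma$. A delay that crosses $1/2$ matters only in *even*, and a delay that crosses $1/2+\gamma$ matters only in *odd*. The two effects no longer cancel.

**Definition 3** (Source) A *source* consists of a distribution $\mathcal D$ on event sequences and a log-concave density $f_a$ on $[0,\infty)$ for each symbol $a$. A *random timing* of $a_1\cdots a_L$ has independent delays $\tau_j\sim f_{a_j}$. An *example* is a random timing of a sequence drawn from $\mathcal D$, together with its label. In an *untimed query*, the learner names an event sequence and receives a random timing of it, together with its label.

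Uniform, exponential, Erlang and truncated normal densities are log-concave. The learner does not know $\mathcal D$. It knows the densities, in the sense that it can sample from them and integrate them over intervals. Arithmetic on reals has unit cost. To *learn* $A$ is to output, with probability at least $1-\delta$, a polynomial-time classifier that errs on a fresh example with probability at most $\varepsilon$.

The learner is given a single size parameter $n\ge10$. This integer bounds the numbers of states, symbols and boundaries, the string length, the maximum and the mean of every $f_a$, and $1/\varepsilon$ and $1/\delta$. For a $\gamma$-separated target it also bounds $1/\gamma$. The guard constants themselves need not be bounded.

## 3 Learning with shared guards or with two clocks is hard

We use the following result of Daniely and Vardi (2021). Assume that for every $s>1$ there is a predicate of constant arity for which Goldreich's generator on a random hypergraph, stretching $\ell$ bits to $\ell^s$ bits, cannot be distinguished from random in polynomial time with advantage above $1/3$. Then no polynomial-time algorithm learns DFAs under the uniform distribution on $\{0,1\}^\ell$, whatever form its hypotheses take.

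**Theorem 1** *Under this assumption, with delays uniform on $[0,1]$, none of the following can be learned in polynomial time:*

1. *DRTAs without boundaries, from examples with uniformly random binary event sequences;*
2. *DRTAs with one symbol, from examples of a fixed length and untimed queries;*
3. *$\frac12$-separated two-clock DTAs with one symbol, from examples of a fixed length and untimed queries, even after a $\lambda$-perturbation with any $\lambda\le\frac14$.*

*Proof* Let $M$ be the DFA to be learned. By adding a counter, we may assume that it accepts only strings of length $\ell$. Case 1 is the DFA problem itself. In case 2, every state of $M$ reads its input bit by comparing the delay with $1/2$. A query of length $\ell$ is an example, and every other query has label 0.

The idea in case 3 is that a second clock can *store the state of $M$*. All input bits can then be read by one state with one boundary, after which the stored state is read back. We now give the construction.

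Let $N$ be large and at least $\ell$, $1/\varepsilon$, $1/\delta$ and the size of $M$. The perturbation biases the bits, which we correct with von Neumann's trick. Let $M'$ be a DFA that reads $10N$ pairs of bits and feeds to $M$ the first bit of each of the first $\ell$ unequal pairs. It rejects inputs of any other length. Number its states $1,\dots,m$, padded so that $m$ is a fixed polynomial in $N$, and put $W=64mN$.

The timed automaton has clocks $x$ and $y$. It simulates one step of $M'$ from state $q$ in a round of $(m+1)W+2$ events:

- A chain of states without boundaries counts $(m+1)W$ events. It resets $y$ when $qW$ of them remain. On the last one it resets $x$ and enters a state *toss*, which is common to all $q$.
- The state *toss* compares $x$ with $1/2$ and moves to $\mathit{bit}_b$, where $b\in\{0,1\}$ is the outcome.
- The state $\mathit{bit}_b$ compares $y$ with the constants $(2i+1)W/4+b$ for $1\le i<m$. If $y$ exceeds $q'-1$ of them, it enters the chain of the $b$-successor of $q'$.

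The accepting states are the first states of the chains of accepting states of $M'$. The automaton is $\frac12$-separated under every perturbation of size at most $\frac14$. When $y$ is compared, it is a sum of $qW+2$ delays. By Hoeffding's inequality it lies within $W/8$ of its mean $qW/2+1$, except with probability $2e^{-N}$. In that case $q'=q$, for every such perturbation.

The reduction draws the perturbed constant of *toss* itself. Given an example $(z,M(z))$, it draws a random timing of $20N$ rounds. For $i=1,\dots,\ell$, it takes the $i$th unequal pair of tosses and swaps their two delays if this is needed to make the first bit equal to $z_i$. Since $z$ is uniform, the result is again a random timing. A pair is unequal with probability at least $3/8$, so there are $\ell$ unequal pairs except with probability $e^{-N}$. Hence $M(z)$ is the correct label except with probability $2^{-\Omega(N)}$. The same bound holds for the answer 0 to a query of any other polynomial length.

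A polynomial-time learner thus sees correctly labeled data with overwhelming probability. We run it with error and failure probability $\varepsilon\delta/4$. We then compose its hypothesis with the above map, using one fixed random timing. By Markov's inequality, this learns $M$. □

## 4 Learning one-clock timed automata

From now on the target $A$ is a $\gamma$-separated 1-DTA. Until Theorem 2, we fix one event sequence $a_1\cdots a_L$ with $L\ge1$.

Our algorithm, SWEEP, works from the end of the string to its start. At each position it finds a small linear space that nearly contains the typical future behaviors of $A$. We first discretize time (Sect. 4.1) and define the statistics that the algorithm measures (Sect. 4.2). We then give the algorithm (Sect. 4.3) and prove its properties (Sect. 4.4).

### 4.1 Sampling the time values

We measure time in ticks of length $h=n^{-c}$, where $c$ is a sufficiently large absolute integer constant. We write $X\lesssim Y$ if $X\le n^CY$ for an absolute constant $C$ *that does not depend on $c$*. By the choice of $c$, a quantity $\lesssim\sqrt h$ can be made smaller than any fixed negative power of $n$. Put $B=n+1$.

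Let $t_j=\lfloor\tau_j/h\rfloor$, let $\mu_j$ be its distribution, and let $\mu=\prod_j\mu_j$. Let $F(t)$ be the probability of label 1 given $t=(t_1,\dots,t_L)$. We write $e_j$ for the $j$th unit vector.

Log-concavity is preserved by convolution, both for functions (Prékopa 1973) and for sequences supported on an interval (Keilson and Gerber 1971). Hence each $\mu_j$ is log-concave, and
$$J_j=\{d\le n^4/h:\ \mu_j(d)\ge h^2\}$$
is an interval. Remove $7B$ elements from each end of $J_j$ to obtain $I_j$, and let $I=\prod_jI_j$. Since $\mu_j(d)\le nh$,
$$\Pr[t_j\notin I_j]\le n^{-3}+(n^4/h+1)h^2+14Bnh .$$
Thus $\mu(I)\ge1-2/n^2$. Let $\nu=\prod_j\nu_j$ be $\mu$ conditioned on $I$. Each $\nu_j$ is log-concave, with $h^2\le\nu_j(d)\le2nh$ on $I_j$. *Probabilities, norms and inner products in this section refer to $\nu$*, unless we say otherwise.

A *window* is a sum $t(k,j)=t_{k+1}+\dots+t_j$ with $0\le k<j\le L$. We also put $t(j,j)=0$. On $I$, every window is less than $S=n^5/h+1$, and $S\lesssim1/h$. If the last reset before step $j$ was at step $k$, with $k=0$ if there was none, then the clock shows $t(k,j)$ at step $j$.

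Replace every constant $\vartheta$ of $A$ by $\lfloor\vartheta/h\rfloor$. Let $g(t)$ be the verdict of this rounded automaton on $t\in\mathbb N^L$. Let $\Theta_j$ be the set of rounded constants for the symbol $a_j$. By separation, its elements are more than $40B$ apart, and each has a unique owner.

A *wall* is a triple $(k,j,\theta)$ with $k<j$ and $\theta\in\Theta_j$. There are at most $n^3$ walls. The *distance* from $t$ to the wall is $|t(k,j)-\theta|$, and $t$ is *on* the wall if this is 0. The two *sides* of the wall are $t(k,j)\le\theta$ and $t(k,j)>\theta$. We use three elementary facts.

**(F1)** *The value $g(t)$ depends only on the sides of the walls on which $t$ lies. If $\mu(t)>0$ and $t$ has distance at least $B$ from all walls, then $F(t)=g(t)$.* Indeed, rounding changes a window by less than $L$ ticks, so the real and the rounded comparisons agree.

**(F2)** *Any $i\le3$ distinct windows take prescribed values with probability at most $(2nh)^i$, unless they form a triangle $t(k,s),t(s,j),t(k,j)$.* Indeed, they are linearly independent. After fixing all but $i$ suitable coordinates, at most one solution remains.

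**(F3)** *Let $Z$ be a log-concave integer variable with at most $S$ values, and put $\chi_z=\mathbf 1[Z>z]-\Pr[Z>z]$. Then for every function $M$,*
$$M(Z)-\mathbb E M(Z)=\sum_z\chi_z\,\bigl(M(z+1)-M(z)\bigr),\qquad |\chi_z|\le1,\qquad \mathbb E|\chi_z|\le2S\Pr[Z=z].$$
*Here $z$ ranges over the values for which both $z$ and $z+1$ are possible.* The identity is a telescoping sum. For the last bound, note that $\mathbb E|\chi_z|=2\Pr[Z\le z]\Pr[Z>z]$. By unimodality, one of these two probabilities is at most $S\Pr[Z=z]$.

### 4.2 Probes

We need a way to lengthen a window by one tick while keeping its delays correctly distributed. The following lemma rests on the monotonicity argument of Efron (1965).

**Lemma 1** *For $1\le l\le s\le r\le L$ there are weights $\Omega_{l,s,r}(t)\in[0,1]$, computable in polynomial time and depending only on $t(l-1,s)$ and $t_{s+1},\dots,t_r$, with the following property. Let $v$ and $v+1$ be possible values of $t(l-1,r)$. Draw $t_l,\dots,t_r$ conditioned on having sum $v$. Then add one to $t_m$, where $m\in[l,r]$ is drawn with $\Pr[m\le s\mid t]=\Omega_{l,s,r}(t)$. The result is distributed as $t_l,\dots,t_r$ conditioned on having sum $v+1$.*

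*Proof* Fix $i\ge l$. The variables $Z=t(l-1,i)$ and $t_{i+1}$ are independent and log-concave. Let $Z_v$ denote $Z$ conditioned on $Z+t_{i+1}=v$. The likelihood ratio of $Z_{v+1}$ to $Z_v$ at $z$ is proportional to $\nu_{i+1}(v+1-z)/\nu_{i+1}(v-z)$, which is nondecreasing in $z$. So $Z_{v+1}$ stochastically dominates $Z_v$. Exchanging the two summands shows that $Z_v+1$ dominates $Z_{v+1}$. In the quantile coupling we therefore have $Z_{v+1}-Z_v\in\{0,1\}$.

Let $\omega_i(z,v)$ be the probability that this difference is 1 given $Z_v=z$, or 0 if that is undefined. Put
$$\Omega_{l,s,r}(t)=\prod_{i=s}^{r-1}\omega_i\bigl(t(l-1,i),\,t(l-1,i+1)\bigr).$$
Generate the partial sums of the old and the new delays backwards, starting from $v$ and $v+1$. Use the coupling while they differ, and keep them equal once they meet. At each step both sequences have the correct conditional distribution. Given the old delays, the partial sums still differ at position $s$ with probability $\Omega_{l,s,r}(t)$. All the distributions involved are tables of polynomial size. □

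A *test* is the indicator that at most four windows take prescribed values below $S$. A *shift* is an integer vector with at most two nonzero entries, each at most $7B$ in absolute value. A shift moves $I$ into $\prod_jJ_j$.

**Definition 4** (Probe) A *probe of level $i$* is the constant 1, or a function
$$\varphi(t_{>i})=\alpha(t_{>i})\;\mathbb E_{t'\sim\nu}\Bigl[\alpha'(t'_{\le r})\,\Omega(t'_{\le r})\,F\bigl((t'_{\le r},t_{>r})+\sigma\bigr)\Bigr].$$
Here $i\le r\le L$, the functions $\alpha$ and $\alpha'$ are tests on the indicated coordinates, $\Omega$ is 1 or a weight from Lemma 1 on the first $r$ coordinates, and $\sigma$ is a shift.

Intuitively, a probe is the average label over all prefixes that pass a test, as a function of the suffix. There are polynomially many probes, and listing their descriptions requires no knowledge of $A$. A probe of level $i$ is also a probe of every lower level, and $F$ is a probe of level 0. The *mass* of a linear combination of probes is the sum of the absolute values of its coefficients.

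### 4.3 The SWEEP algorithm

Like RTI, the algorithm alternates between splitting on a delay and merging. Here both operations act on linear spaces of functions of the suffix.

---
**Algorithm 1** Learning the timings of one event sequence: SWEEP

**Require:** The parameter $n$ and labeled random timings of $a_1\cdots a_L$
**Ensure:** With probability $1-1/n$, the classifier has error at most $1/n$

1. Let $V_L$ be the space of constants.
2. **For** $i=L-1$ down to $0$ **do**
   - *Split.* Let $W_i$ be the space with orthonormal basis $\nu_{i+1}(d)^{-1/2}\,\mathbf 1[t_{i+1}=d]\,b(t_{>i+1})$, where $d\in I_{i+1}$ and $b$ ranges over the basis of $V_{i+1}$.
   - *Measure.* Draw $N$ fresh examples, with $N$ as in Proposition 2. For every probe $\varphi$ of level $i$, compute an estimate $\hat\varphi\in W_i$ of its orthogonal projection $P_i\varphi$ on $W_i$.
   - *Merge.* Let $V_i$ be the span of these estimates, and compute an orthonormal basis of it.
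3. Let $\hat F$ be the estimate of the probe $F$ at level 0.
4. **Return** the classifier that accepts when $t\in I$ and $\hat F(t)\ge1/2$.
---

### 4.4 Properties of SWEEP

We first show that SWEEP is efficient and that its errors add up along the string. We then show that the probes capture the behavior of every separated 1-DTA, which is the main part of the proof.

**Proposition 2** *For every inverse polynomial $\kappa$ there is a polynomial $N$ such that SWEEP runs in polynomial time and, with probability at least $1-1/n$, all its estimates satisfy $\|\hat\varphi-P_i\varphi\|\le\kappa$.*

*Proof* The dimension of $V_i$ is at most the number of probes, and $\dim W_i\le S\dim V_{i+1}$. We store each basis of $V_i$ by its coordinates in the basis of $W_i$. Every basis function can then be evaluated with at most $L$ matrix-vector products.

Let $b$ be a basis function of $W_i$, and let $\varphi$ be as in Definition 4. Given an example with rounded delays $t^*$, put $t=t^*-\sigma$. Form a suffix $w$ from fresh $\nu$-distributed delays at positions $i+1,\dots,r$, followed by $t_{>r}$. Let
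$$Z=\text{label}\cdot\frac{\nu(t)}{\mu(t^*)}\,\alpha'(t)\,\Omega(t)\,\alpha(w)\,b(w),$$
with $Z=0$ if $t\notin I$. The mean of $Z$ over the example and $w$ is $\langle\varphi,b\rangle$. The shift changes at most two coordinates, so the ratio is at most $2h^{-4}$. The second moment of $Z$ is therefore at most $2h^{-4}\|b\|^2=2h^{-4}$. For the constant probe, take $Z=b(w)$ with $w$ drawn from $\nu$.

Averaging over $N$ examples gives $\hat\varphi$ an expected squared error of at most $2h^{-4}\dim W_i/N$. Markov's inequality and a union bound complete the proof. □

For a prefix $p=t_{\le i}$, let $g_p$ be the function $t_{>i}\mapsto g(p,t_{>i})$.

**Proposition 3** *Suppose that for every level $i$ and prefix $p=t_{\le i}$ there is a combination $\tilde g_p$ of probes of level $i$, of mass at most $\Lambda$, such that $\mathbb E_p\|g_p-\tilde g_p\|^2\le\xi$. If all estimates are accurate to $\kappa$, then*
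$$\operatorname{dist}(g,W_0)^2\le2L(\xi+\Lambda^2\kappa^2).$$

*Proof* Let $d_i=\mathbb E_p\operatorname{dist}(g_p,V_i)^2$, so that $d_L=0$. Since $V_i\subseteq W_i$,
$$\operatorname{dist}(g_p,V_i)^2=\operatorname{dist}(g_p,W_i)^2+\operatorname{dist}(P_ig_p,V_i)^2 .$$
A function lies in $W_i$ exactly when each of its restrictions to a value of $t_{i+1}$ lies in $V_{i+1}$. So the first term has mean $d_{i+1}$. Replacing each probe in $\tilde g_p$ by its estimate gives an element of $V_i$ within $\|g_p-\tilde g_p\|+\Lambda\kappa$ of $P_ig_p$. Hence $d_i\le d_{i+1}+2\xi+2\Lambda^2\kappa^2$. Finally, $\operatorname{dist}(g,W_0)^2\le d_0$. □

It remains to construct the combinations $\tilde g_p$. They occur only in the analysis, so their coefficients may depend on $A$.

We begin with the effect of one extra tick. For a wall $(k,j,\theta)$, let $H_{k,j,\theta}(t)$ be the indicator that the run of the rounded automaton *uses* the wall. This means that $t(k,j)=\theta$, the last reset before step $j$ is at step $k$, and the state before step $j$ is the owner of $\theta$. The indicator depends only on $t_{\le j}$.

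Now suppose that step $j$ is executed in the owner of $\theta$ with clock value $\theta+1$. Let $D_{j,\theta}(t_{>j})$ be the final verdict if it fires the transition for $\theta+1$, minus the final verdict if it fires the transition for $\theta$ instead. The *jump* at the wall is
$$X_{k,j,\theta}(t)=H_{k,j,\theta}(t_{\le j})\,D_{j,\theta}(t_{>j}).$$
The jump is a single such product because $\theta$ has one owner and there is no other clock.

**Lemma 2** *For all $t\in\mathbb N^L$ and all $l$,*
$$g(t+e_l)-g(t)=\sum_{k<l\le j}\ \sum_{\theta\in\Theta_j}X_{k,j,\theta}(t).$$

*Proof* Let $c_j$ be the change in the verdict on $t$ if one tick is added to the clock just after step $j$. The left side is $c_{l-1}$, and $c_L=0$. Let $y$ be the clock value at step $j$ in the run on $t$. Adding a tick before step $j$ replaces the transition for $y$ by the transition for $y+1$. It also raises the clock, and this persists unless the clock is reset. So $c_{j-1}$ is a sum of two terms. The first is $D_{j,y}$ if the current state owns the constant $y\in\Theta_j$, and 0 otherwise. The second is $c_j$ if the transition for $y$ does not reset, and 0 otherwise. Unrolling this recursion gives the formula. □

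In the next three lemmas we fix a wall $(k,j,\theta)$, and we write $X=X_{k,j,\theta}$ and $y_i=t(k,i)$. The jump $X$ vanishes if there is a reset strictly between $k$ and $j$. This gives the following fact.

**(F4)** *On the wall, $X$ is determined by $t_{\le k}$, by $t_{>j}$, and by the outcomes of comparing $y_i$ with the constants in $\Theta_i$, for $k<i<j$.*

For $k<s\le r<j$ and $t\in I$, define
$$\Delta_{s,r}(t)=X(t+e_s-e_{r+1})-X(t+e_{s+1}-e_{r+1}).$$

**Lemma 3** *We have $\Delta_{s,r}=\sum_{\eta\in\Theta_s}Y_\eta$, where $Y_\eta=H_{k,s,\eta}(t_{\le s})\,\Gamma_\eta(t_{>s})$. Here $|\Gamma_\eta|\le1$, and $\Gamma_\eta=0$ unless $\eta+t(s,j)=\theta$.*

*Proof* The two arguments of $X$ agree with $t$ before position $s$, after position $j$, and in the value of $y_j$. They agree with each other in every $y_i$ except at $i=s$, where they have the values $y_s+1$ and $y_s$. If the last reset before step $s$ is not at $k$, both jumps vanish. If it is at $k$ and both runs fire the same transition at step $s$, the jumps are equal. So $\Delta_{s,r}(t)=0$ unless $H_{k,s,\eta}(t)=1$ for $\eta=y_s$. In that case the two runs execute step $s$ in the owner of $\eta$, with clock values $\eta+1$ and $\eta$. Everything after that depends only on $t_{>s}$. The result is $D_{j,\theta}$ times a difference of two indicators, both of which vanish unless $y_j=\theta$. □

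Both $X$ and $Y_\eta$ are visible in the labels.

**Lemma 4** (a) *The function $X'=\mathbf 1[y_j=\theta]\,\bigl(F(t+Be_j)-F(t-Be_j)\bigr)$ satisfies $\mathbb E|X-X'|\lesssim h^2$.*

(b) *For each $Y=Y_\eta$ in Lemma 3, there are shifts $\sigma_1,\dots,\sigma_4$ such that*
$$Y'=\mathbf 1[y_s=\eta,\ y_j=\theta]\,\bigl(F(t+\sigma_1)-F(t+\sigma_2)-F(t+\sigma_3)+F(t+\sigma_4)\bigr)$$
*satisfies $\mathbb E|Y-Y'|\lesssim h^3$.*

*Proof* Call $t$ *clean* if it is on our wall and has distance at least $2B$ from all other walls. Let $t$ be clean, let $k<i\le j$, and suppose that $\mu(t\pm Be_i)>0$. By (F1) and Lemma 2,
$$F(t+Be_i)-F(t-Be_i)=g(t+e_i)-g(t)=X(t).\tag{1}$$
Other walls with the window $t(k,j)$ are far away by separation. So by (F2), the probability of being on the wall without being clean is $\lesssim h^2$. This proves (a).

For (b), at most one element of $\Theta_j$ lies within $8B$ of $\theta-\eta$. Put $R=6B$ if there is one at distance less than $4B$, and $R=2B$ otherwise. Then both numbers $\theta-\eta\pm R$ have distance at least $2B$ from $\Theta_j$. Put $t^\pm=t\pm R(e_s-e_{s+1})$. Choose the shifts so that the four arguments of $F$ are, in order,
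$$t^++Be_s,\qquad t^+-Be_s,\qquad t^-+Be_s,\qquad t^--Be_s .$$

Both $Y$ and $Y'$ vanish unless $y_s=\eta$ and $y_j=\theta$, so suppose that these equalities hold. Suppose also that $t$ has distance at least $8B$ from every wall whose window is not one of $t(k,s),t(s,j),t(k,j)$. By (F2), this excludes an event of probability $\lesssim h^3$.

Then $t^+$ and $t^-$ are clean. For the window $t(s,j)$ this follows from the choice of $R$, and for $t(k,s)$ and $t(k,j)$ from separation. Every other window has moved by at most $6B$. By (1), $Y'(t)=X(t^+)-X(t^-)$. By (F4),
$$X(t^+)=X(t+e_s-e_{r+1}),\qquad X(t^-)=X(t+e_{s+1}-e_{r+1}).$$
Thus $Y'(t)=\Delta_{s,r}(t)=Y(t)$. Since $|Y-Y'|\le3$ everywhere, (b) follows. □

The next lemma is the central step. A probe averages over prefixes, whereas we need the jump after one particular prefix. We cut the jump into pieces for which the two differ only by a scalar factor.

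**Lemma 5** *Let $k<l\le j$. There is a function $\tilde X$ on $I$ that vanishes off the wall and satisfies $\|X-\tilde X\|^2\lesssim h^{3/2}$. For each fixed $t_{<l}$, it agrees on the wall with a combination of probes of level $l$. This combination has polynomial mass, and its tests $\alpha$ use at most two windows.*

*Proof* We decompose $X$, approximate each piece, bound the error, and check that the approximation consists of probes. Write $x=y_{l-1}$.

*The decomposition.* For $l\le r\le j$, let $M_r=\mathbb E[X\mid t_{<l},y_r,t_{>r}]$. Then $M_l=X$, so
$$X=M_j+\sum_{r=l}^{j-1}(M_r-M_{r+1}).$$
Fix $r<j$ and condition on $t_{<l}$, $y_{r+1}$ and $t_{>r+1}$. Then $M_r$ is a function $M_r(z)$ of $z=y_r$, with mean $M_{r+1}$. The conditional distribution of $y_r$ is proportional to a product of two log-concave sequences. So (F3), applied to $Z=y_r$, gives
$$M_r-M_{r+1}=\sum_z\chi_z\bigl(M_r(z+1)-M_r(z)\bigr).$$
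By Lemma 1, we pass from $y_r=z$ to $y_r=z+1$ by replacing $t$ with $t+e_m-e_{r+1}$. The resulting change in $X$ telescopes to $\sum_{s=m}^r\Delta_{s,r}(t)$. Therefore
$$M_r(z+1)-M_r(z)=\sum_{s=l}^r\mathbb E\bigl[\Omega_{l,s,r}\,\Delta_{s,r}\bigm| t_{<l},\,y_r=z,\,y_{r+1},\,t_{>r+1}\bigr].$$
By Lemma 3, $X-M_j$ is a sum of at most $n^3$ pieces, one for each triple $(r,s,\eta)$. Each has the form
$$T=\sum_z\chi_z\,U(z),\qquad U=\mathbb E[\Omega Y\mid t_{<l},\mathcal G],\qquad \mathcal G=(x,y_r,y_{r+1},t_{>r+1}).$$
Here $\Omega=\Omega_{l,s,r}$ and $Y=Y_\eta$, and $U(z)$ denotes $U$ with $y_r$ set to $z$.

*The approximation.* Fix one piece, and put
$$\pi=\Pr[H_{k,s,\eta}=1\mid t_{<l},\,y_s=\eta],\qquad \bar\pi=\mathbb E[\pi\mid x].$$
Take $\pi=0$ if $y_s=\eta$ is impossible for the given $x$. The data $(t_{<l},y_s,t_{>s})$ determine $\mathcal G$, $\Omega$ and $\Gamma_\eta$. Given these data, $H_{k,s,\eta}$ has mean $\pi\,\mathbf 1[y_s=\eta]$. Also, given $x$, the prefix $t_{<l}$ is independent of $t_{\ge l}$. Hence
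$$U=\pi\,\mathbb E\bigl[\Omega\,\mathbf 1[y_s=\eta]\,\Gamma_\eta\bigm|\mathcal G\bigr],\qquad \mathbb E[\pi\mid\mathcal G]=\bar\pi.\tag{2}$$
It follows that $U=(\pi/\bar\pi)\,\mathbb E[\Omega Y\mid\mathcal G]$ whenever $\bar\pi>0$. We define
$$\tilde U=(\pi/\bar\pi)\,\mathbb E[\Omega Y'\mid\mathcal G]$$
if $\bar\pi\ge\sqrt h$ and the value of the pair $(x,y_r)$ has probability at least $h^5$. Otherwise we put $\tilde U=0$. Let $\tilde T=\sum_z\chi_z\tilde U(z)$. It vanishes off the wall, because $y_{r+1}$ and $t_{>r+1}$ determine $y_j$.

*The error.* Let $\beta(z)=\mathbb E[\Omega\,\mathbf 1[y_s=\eta]\mid x,\,y_r=z]$. This is the probability that the tick inserted in Lemma 1 moves $y_s$ from $\eta$ to $\eta+1$. So
$$\beta(z)=\Pr[y_s>\eta\mid x,\,y_r=z+1]-\Pr[y_s>\eta\mid x,\,y_r=z],$$
and $\sum_z\beta(z)\le1$. Since $|U(z)|\le\beta(z)$ and $|\tilde U(z)|\le2h^{-1/2}\beta(z)$, we obtain
$$|T|\le1,\qquad|\tilde T|\le2h^{-1/2}.\tag{3}$$
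Moreover, (F3) shows that every function $\Phi$ of $(t_{<l},\mathcal G)$ satisfies
$$\mathbb E\Bigl|\sum_z\chi_z\Phi(z)\Bigr|\le2S\,\mathbb E|\Phi|.\tag{4}$$

On the event $\bar\pi<\sqrt h$ we have $\tilde T=0$. By (2), (3), (4) and (F2),
$$\mathbb E\bigl[T^2;\ \bar\pi<\sqrt h\bigr]\le2S\sqrt h\,\Pr[y_s=\eta,\ y_j=\theta]\lesssim h^{3/2}.$$
On the complementary event, $\pi/\bar\pi$ has mean 1 given $\mathcal G$. The discarded values of $(x,y_r)$ have total probability at most $S^2h^5$. So Lemma 4(b) gives
$$\mathbb E\bigl[|U-\tilde U|;\ \bar\pi\ge\sqrt h\bigr]\le\mathbb E|Y-Y'|+S^2h^5\lesssim h^3 .$$
By (3) and (4), this event contributes at most $3h^{-1/2}\cdot2S$ times that amount to $\|T-\tilde T\|^2$. Altogether, $\|T-\tilde T\|^2\lesssim h^{3/2}$.

*The probes.* Fix $t_{<l}$. On the wall we have $y_r=\theta-t(r,j)$ and $y_{r+1}=\theta-t(r+1,j)$. Sum over all tests $\alpha$ that prescribe $t(r,j)$ and $t(r+1,j)$. Under such a test, each $\chi_z$ is a number. Let $\alpha'$ be the test on the first $r+1$ coordinates that gives $y_{l-1},y_s,y_r,y_{r+1}$ the values $x,\eta,z,\theta-t(r+1,j)$. Together the two tests imply $y_j=\theta$.

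Thus $\alpha\tilde U(z)$ is either 0 or a signed sum of four probes, multiplied by $\pi/\bar\pi$ and divided by the probability of the prescribed value of $(x,y_r,y_{r+1})$. That probability is at least $h^5\cdot h^2$. Each coefficient is therefore at most $h^{-8}$, and there are polynomially many.

*The last piece.* For $M_j$, put $\mathcal G=(x,y_j,t_{>j})$, let $\pi=\Pr[H_{k,j,\theta}=1\mid t_{<l},\,y_j=\theta]$, and let $\bar\pi=\mathbb E[\pi\mid x]$. Then
$$M_j=\pi\,\mathbf 1[y_j=\theta]\,D_{j,\theta},\qquad \mathbb E[X\mid\mathcal G]=\bar\pi\,\mathbf 1[y_j=\theta]\,D_{j,\theta}.$$
Put $\tilde M_j=(\pi/\bar\pi)\,\mathbb E[X'\mid\mathcal G]$ if $\bar\pi\ge\sqrt h$ and the value of $(x,y_j)$ has probability at least $h^5$. Otherwise put $\tilde M_j=0$.

The event $\bar\pi<\sqrt h$ contributes at most $\sqrt h\Pr[y_j=\theta]\lesssim h^{3/2}$ to the squared error. Elsewhere the error is at most $2h^{-1/2}$ in absolute value. Its mean absolute value there is at most $\mathbb E|X-X'|+S^2h^5\lesssim h^2$, by Lemma 4(a). So $\|M_j-\tilde M_j\|^2\lesssim h^{3/2}$. On the wall, $\tilde M_j$ is a combination of two probes with coefficients at most $h^{-6}$.

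Let $\tilde X$ be the sum of $\tilde M_j$ and all the $\tilde T$. The triangle inequality completes the proof. □

**Lemma 6** *The hypothesis of Proposition 3 holds with polynomial $\Lambda$ and with $\xi\lesssim\sqrt h$.*

*Proof* Let $G_l$ be $g$ minus its average over $t_l$. Let $t^d$ denote $t$ with $t_l$ replaced by $d$. By Lemma 2 and (F3), applied to $Z=t_l$,
$$G_l(t)=\sum_{k<l\le j}\ \sum_{\theta\in\Theta_j}\ \sum_d\chi_d(t_l)\,X_{k,j,\theta}(t^d).$$
Obtain $\tilde G_l$ by replacing each jump $X$ with its approximation $\tilde X$. For a given wall and given other coordinates, at most one $d$ puts $t^d$ on the wall. So the squared error caused by that wall is
$$\sum_d\mathbb E[\chi_d^2]\;\mathbb E\bigl[(X-\tilde X)(t^d)^2\bigr]\le2S\,\|X-\tilde X\|^2\lesssim\sqrt h .$$
Hence $\|G_l-\tilde G_l\|^2\lesssim\sqrt h$.

For fixed $t_{<l}$, the factor $\chi_d(t_l)$ and the condition that $t^d$ is on the wall are determined by $t_l$ and $t(l,j)$. These are two further windows. So $\tilde G_l(t_{<l},\cdot)$ is a combination of probes of level $l-1$, of polynomial mass.

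For a prefix $p=t_{\le i}$, averaging out one coordinate at a time gives
$$g_p=\mathbb E[g\mid p]+\sum_{l>i}\mathbb E_{t_{i+1},\dots,t_{l-1}}G_l .$$
Define $\tilde g_p$ by replacing each $G_l$ with $\tilde G_l$. The first term is a multiple of the constant probe. Averaging increases neither the bound on the mass nor the mean squared error. □

**Theorem 2** *Suppose that some $K$ event sequences have total probability at least $1-\varepsilon/2$. Then, given $n$ and $K$, every $\gamma$-separated 1-DTA can be learned from examples alone, in time polynomial in $n$ and $K$.*

*Proof* First consider one event sequence, and run SWEEP with $\kappa=h/\Lambda$. By Lemma 6 and Propositions 2 and 3, $\operatorname{dist}(g,W_0)^2\lesssim\sqrt h$ with probability at least $1-1/n$. Let $\zeta$ be the probability that $t$ is within $B$ of some wall. By (F1) and (F2), $\|F-g\|^2\le\zeta\lesssim h$. Since
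$$\|\hat F-g\|\le\kappa+\|F-g\|+\operatorname{dist}(g,W_0),$$
we obtain $\|\hat F-g\|^2\lesssim\sqrt h$. On a random timing, the classifier errs with probability at most
$$2/n^2+\zeta+4\|\hat F-g\|^2 ,$$
which is at most $1/n$ for large $c$.

In general, group the examples by event sequence. Run SWEEP with parameter $4nK$ on every group that is large enough. For the empty sequence, copy the label. With polynomially many examples, each of the $K$ sequences that has probability at least $\varepsilon/(4K)$ gets a large enough group, except with total probability $\delta/2$. The runs for these sequences all succeed except with probability $\delta/4$. The total error is then at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. □

With one symbol we can take $K=n+1$. The DRTAs that are hard in Theorem 1 thus become learnable as soon as their boundaries are moved apart. For a fixed alphabet and geometrically distributed lengths, as in the experiments of Verwer et al. (2012), $K$ is polynomial in $1/\varepsilon$.

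## 5 Learning with arbitrary event sequences

By Theorem 1, the dependence on $K$ cannot be removed when only examples are available. Untimed queries do remove it. The reason is that SWEEP, trained on queries for one event sequence, can label a timing of that sequence that was never observed. We may therefore join the prefix of one string to the suffix of another, and test whether two prefixes can be merged.

Assume for now that all sequences have length $L$. Again let $h=n^{-c}$ for a large constant $c$. Divide the time axis into *cells*: intervals of length $h$ up to $n^6$, and the last cell $[n^6,\infty)$. The number of cells is $\lesssim1/h$. Let $f_a(d)$ be the probability of cell $d$ under $f_a$.

Let $Q_i$ be the set of length-$i$ prefixes of $h^{-2}$ examples. A *move* is a tuple $(i,p,a,d,p')$, where $p\in Q_{i-1}$, $p'\in Q_i$, $a$ is a symbol, and $d$ is a cell. Its *cost* for an event sequence $u$ is
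$$\Pr\bigl[\tau\in d\ \text{ and }\ A(p\,(a,\tau)\,w)\ne A(p'w)\bigr],$$
where $\tau\sim f_a$ and $w$ is a random timing of the last $L-i$ symbols of $u$.

A *plan* for $u=a_1\cdots a_L$ selects one move $(i,p,a_i,d,p')$ for every $i$, $p$ and $d$. It is a DRTA on the states $\bigcup_iQ_i$, whose accepting states are the positive examples in $Q_L$. Suppose that every move has been given a *price*. The *value* of a plan is the expected sum of $\text{price}/f_{a_i}(d)$ over the moves that it makes on a random timing of $u$. Backward induction finds a plan of least value in polynomial time. Future delays are independent of past ones, so no rule that selects its moves from the entire past achieves a smaller value.

---
**Algorithm 2** Learning with untimed queries

**Require:** The parameter $n$, examples, and untimed queries
**Ensure:** With probability $1-1/n$, the classifier has error at most $1/n$

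1. Draw the sets $Q_i$. Let $m$ be a fixed polynomial bound on the number of moves.
2. Draw $m/h$ further examples. Call their event sequences the *guides*.
3. For every move and every guide, estimate the cost to within $h^2$ by sampling. Label each sampled string with a classifier that SWEEP has trained on fresh untimed queries for its event sequence.
4. Let the price of a move be the largest of its estimated costs.
5. **Return** the classifier that computes a plan of least value for the event sequence of its input and runs that plan. It makes no queries.
---

**Theorem 3** *For every distribution $\mathcal D$, every $\gamma$-separated 1-DTA can be learned from examples and untimed queries in time polynomial in $n$.*

*Proof* We may treat each length separately, ignoring lengths of probability below $\varepsilon/(2n+2)$ and enlarging $n$ polynomially. So assume a single length $L$. We show that the estimates are accurate, that the value bounds the error, and that the least value is small.

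*The estimates.* By Hoeffding's inequality, a polynomial number $N'$ of correctly labeled strings makes all estimates accurate, except with probability $n^{-2}$. Conditioned on its event sequence, each of these strings is a random timing, and it is independent of the queries that train its classifier. Run SWEEP with parameter $n^2N'$. By a union bound, all labels are correct except with probability $2n^{-2}$. So the event $\mathcal E$ that all estimates are accurate has probability at least $1-3n^{-2}$.

*The value bounds the error.* Let a plan visit $p_0,\dots,p_L$ on a random timing of $u$. Let $w_i$ be the part of that timed string after step $i$. Then $A(p_0w_0)$ is the true label and $A(p_Lw_L)$ is the output. The state $p_{i-1}$ is independent of $w_{i-1}$. So the probability that $A(p_{i-1}w_{i-1})\ne A(p_iw_i)$ is the mean of $\text{cost}/f_{a_i}(d)$ for the $i$th move, with costs taken for $u$. The error is at most the sum of these means.

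Now draw $u$ from $\mathcal D$. By exchangeability, the cost of a given move for $u$ exceeds its costs for all guides with probability at most $h/m$. Except with probability $h$, this happens for no move. On $\mathcal E$, every cost is then at most the price plus $h^2$. Adding $h^2$ to all prices raises the value of any rule by at most $Lh^2$ times the number of cells. So the error exceeds the value by $\lesssim h$.

*The least value is small.* The *class* of a timed prefix is the pair $(q,\lfloor x/h\rfloor)$, where $q$ and $x$ are the state and clock value that $A$ reaches on it. Consider the rule that moves to an element of $Q_i$ in the class of the actual prefix, whenever there is one. Call an input *bad* if one of the following holds.

- Some delay is at least $n^6$. This has probability at most $n^{-4}$.
- All delays are smaller, but the class of some prefix is absent from its $Q_i$. There are $\lesssim1/h$ possible classes. A class of probability $\rho$ is hit by the input and missed by $Q_i$ with probability $\rho(1-\rho)^{h^{-2}}\le h^2$. So this case has probability $\lesssim h$.
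- Some sum of consecutive delays is within $2h$ of a guard constant. Such sums have density at most $n$, so this has probability $\lesssim h$.

Let $(i,p,a_i,d,p')$ be a move of the rule on an input that is not bad. For every $\tau\in d$, the string $p\,(a_i,\tau)$ fires the same last transition as the actual prefix. It therefore reaches the same state as $p'$, with a clock value within $3h$ of that of $p'$. On a common suffix, the two runs fire the same transitions unless the clock comes within $3h$ of a guard constant before or at the first reset. For every event sequence, this has probability at most $6n^3h$. Hence $\text{cost}/f_{a_i}(d)\lesssim h$ for all guides at once. On a bad input this ratio is at most 1.

On $\mathcal E$, each price exceeds the largest cost by at most $h^2$. So the expected error, counted on $\mathcal E$, is at most $Ln^{-4}$ plus a term $\lesssim h$. This is at most $2n^{-3}$. By Markov's inequality, the error exceeds $1/n$ with total probability at most $5n^{-2}\le1/n$. □

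**Corollary 1** *Let $A$ be any 1-DTA. With probability at least $1-\delta$ over the perturbation and the data, a $\lambda$-perturbation of $A$ is learned in the settings of Theorems 2 and 3, in time that is also polynomial in $1/\lambda$.*

*Proof* Apply Proposition 1 and the relevant theorem, each with failure probability $\delta/2$. □

## 6 Related work

The closest work is that of Verwer et al. (2011, 2012). They show that DRTAs and 1-DTAs are identifiable in the limit from polynomial time and data, and that two clocks can require exponentially long strings. Habermehl and Loulergue (2026) adapt RTI to symbolic automata, again with a characteristic-set guarantee. Our results place the border at the same number of clocks, but for random data and for a different reason. The hard automata in Theorem 1 need only short strings, and the obstacle is computational. We know of no earlier polynomial-time guarantee for learning a comparable class of timed automata from random labeled examples.

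Query algorithms for 1-DTAs are given by An et al. (2020), Xu et al. (2022) and Doveri et al. (2026), and for several clocks by Waga (2023). They identify the language exactly, and they choose exact time values. For automata without boundaries, untimed queries are ordinary membership queries. In that case the conclusion of Theorem 3 follows from Angluin (1987).

Positive results for untimed automata often assume a random transition structure (Freund et al. 1997; Cheng 2026). Here the structure is arbitrary. Corollary 1 is a smoothed analysis in the sense of Spielman and Teng (2004). Kalai et al. (2009) apply that approach to learning by perturbing the input distribution.

The backward sweep and its additive error bound follow the tensor-train decomposition of Oseledets (2011). Estimating such spaces from averages over prefixes is the idea behind spectral learning (Hsu et al. 2012) and tensor-train sketching (Hur et al. 2022). Those methods require that the averages capture the model. Lemmas 2–6 construct averages for which this follows from separation alone. The use of representative prefixes as states in Sect. 5 is related to the prefix covers of Gopalan et al. (2012).

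## 7 Discussion

In the worst case, guards add an NP-complete problem to DFA identification. On random data with distinct guard constants, the guards and resets of one clock add only polynomial work, however complicated the computation that they control. Queries are needed only for the untimed part of the problem. A second clock changes this, because it lets many hidden situations pass through one boundary. Under a cryptographic assumption, this confirms the expectation of Verwer et al. (2012) about two clocks, even for perturbed guards.

The results have limits. The polynomials have high degree, and SWEEP is not proposed as a practical replacement for RTI. The output is an accurate classifier, not the smallest automaton. The delays must be independent given the events, with known log-concave densities. It remains open whether an automaton of the target's size can be recovered under the same assumptions, and whether some evidence value gives RTI itself such a guarantee.
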